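\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\J}{\mathcal J}
\newcommand{\Lin}{\mathcal L}
\newcommand{\Spn}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\title{Limits of finite convergence of the Schm\"udgen hierarchy for sparse box-constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schm\"udgen hierarchy for minimizing a quadratic function over the unit hypercube. We prove that for every fixed instance the gap at degree $d$ is eventually zero, or is $e^{-\Theta(d)}$, or is $\Omega(d^{-4})$, and we give two explicit conditions that determine which case occurs. The second case is caused by a point outside the hypercube, and we construct such an instance with six variables. We then consider the subgraph of the interaction graph induced by the variables with positive square coefficients. If each of its connected components is a tree, has at most four nodes, or carries a submodular quadratic, then the hierarchy is exact at some degree, which may depend on the instance. We show that this conclusion can fail for a component with five nodes, for a component with a single cycle, and for a component whose blocks all have at most four nodes.
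\end{abstract}

\section{Introduction}

The subject of this paper is the box-constrained quadratic program
\begin{equation}\label{QP}\tag{QP}
\min\ \{x^\top Qx+c^\top x:\ x\in[0,1]^n\},
\end{equation}
where $Q=(q_{ij})$ is symmetric and may be indefinite. As in~\cite{DK}, the sparsity of the problem is recorded by a graph $G$ on $V=\{1,\dots,n\}$, with an edge $\{i,j\}$ whenever $q_{ij}\ne0$. A node $i$ has a \emph{plus loop} if $q_{ii}>0$. We write $V^+$ for the set of these nodes and $G_{V^+}$ for the subgraph that they induce. All other variables can be taken binary at an optimal solution.

Anstreicher and Burer~\cite{AB} showed that the semidefinite programming (SDP) relaxation with McCormick inequalities is exact for $n=2$, and gave an exact disjunctive formulation for $n=3$. Dey and Khajavirad~\cite{DK} gave an exact second-order cone formulation when $G_{V^+}$ has no edges. Khajavirad~\cite{Kha} then introduced SDP relaxations in which moment matrices are multiplied by products of the factors $x_i$ and $1-x_i$. They are exact if every connected component of $G_{V^+}$ has at most two nodes, and they consist of some of the constraints of the Schm\"udgen relaxation of degree $n+1$. That paper closes by asking whether the full Schm\"udgen relaxation is exact under weaker assumptions on the components. Low-degree relaxations are known to fail on simple graphs: the SDP relaxation with McCormick inequalities has a gap for a submodular objective on a path with four nodes~\cite{BNW}, and no fixed finite family of linear cuts makes it exact for all submodular objectives in four variables~\cite{ZW}.

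We ask how far exactness extends when the degree is unrestricted, that is, when the hierarchy \emph{converges finitely}. An instance without finite convergence defeats the relaxations of~\cite{Kha} and all their strengthenings by further products of squares and bound constraints.

Finite convergence holds when the minimizers are isolated and nondegenerate, and hence generically~\cite{Mar,Nie}. Local--global principles and sufficient conditions that allow infinitely many minimizers appear in~\cite{Sche06,Schw,BSS}, and certain quadratic programs over the simplex are treated in~\cite{LV,SV}. The classical obstruction is a feasible point at which the leading form of the objective has no certificate~\cite{Sche00}. For sums of squares without constraints, Benoist~\cite{Ben} showed that an obstruction can also lie at a nonreal point. As for rates, the gap over the hypercube is $O(d^{-2})$~\cite{LS}, optimal worst-case bounds for polynomial objectives were recently obtained in~\cite{BGH} (see also~\cite{ZG}), and faster convergence under nondegeneracy assumptions is proved in~\cite{BR}. To our knowledge, no necessary and sufficient condition for finite convergence of Problem~\eqref{QP} was known. Our contributions are the following.

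\begin{itemize}
\item[$(i)$] We prove that for every instance the gap at degree $d$ is eventually zero (type~I), is $e^{-\Theta(d)}$ (type~II), or is $\Omega(d^{-4})$ (type~III), with constants depending on the instance. The type is determined by two conditions that involve only polynomials of degree two (see Theorem~\ref{th:main}).

\item[$(ii)$] We prove that an instance is of type~I if each component of $G_{V^+}$ has at most four nodes or is submodular after complementing variables. The latter class includes all trees (see Theorem~\ref{th:finite}). If every block of $G_{V^+}$ has at most four nodes, then the instance is of type~I or~II (see Theorem~\ref{th:blocks}).

\item[$(iii)$] We construct instances that mark the limits of these results (see Theorem~\ref{th:sharp}). Type~III occurs on five nodes, by the classical obstruction, and also on a graph with a single cycle. Type~II occurs on six nodes, and also on a graph whose blocks have at most four nodes. For an instance of type~II, degree two is exact on a small box around each minimizer, and yet no degree is exact on the hypercube.
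\end{itemize}

The degree in~$(ii)$ may depend on the coefficients, and we do not bound it. In particular, we do not address the specific question in~\cite{Kha} about degree $n+1$ for components with three nodes.

\paragraph{Organization.} Section~\ref{sec:criterion} states and proves the classification into three types. Section~\ref{sec:sparse} derives the sufficient conditions in terms of $G_{V^+}$. Section~\ref{sec:examples} contains the constructions.

\section{A criterion for finite convergence}\label{sec:criterion}

In this section, we determine the type of an arbitrary instance. We begin with notation and the known results that we use.

\subsection{The Schm\"udgen hierarchy}

Let $B:=[0,1]^n$, and let $f$ be the objective of Problem~\eqref{QP} minus its optimal value. The set of minimizers is $Z:=\{p\in B:f(p)=0\}$. We call $x_i$ and $1-x_i$ \emph{bound factors}. The cone $\T_d$ consists of all finite sums of terms $\beta s^2$ of degree at most $d$, where $s$ is a polynomial and $\beta$ is a possibly empty product of distinct bound factors. The union $\T:=\bigcup_d\T_d$ is closed under sums and products. For $d\ge2$, the gap of the Schm\"udgen relaxation of degree $d$ is the finite number
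\[
\eps_d=\eps_d(f):=\inf\{\eps\ge0:\ f+\eps\in\T_d\}.
\]

A quadratic is \emph{elementary} if it is the square of an affine function or a product of two bound factors. Since $b=b^2+b(1-b)$, the elementary quadratics generate $\T_2$. This is the cone of certificates of the SDP relaxation with McCormick inequalities.

For a face $F$ of $B$, we denote by $g|_F$ the polynomial obtained from $g$ by substituting the values of the variables fixed on $F$. This operation maps $\T_d$ into itself. The difference $g-g|_F$ lies in the ideal generated by the bound factors that vanish on $F$, with affine cofactors if $g$ is quadratic.

\begin{proposition}[{\cite{Schm} and \cite[Corollary 4.4.3]{BCR}}]\label{pr:psatz}
\leavevmode
\begin{itemize}
\item[(i)] Every polynomial that is positive on $B$ belongs to $\T$. In particular, for every polynomial $r$ there is a constant $C$ with $C\pm r\in\T$.
\item[(ii)] If a polynomial $g$ vanishes at all zeros in $B$ of a polynomial $r$, then $g^{2m}+t$ is a multiple of $r$ for some $m\ge1$ and $t\in\T$.
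\end{itemize}
\end{proposition}

A symmetric matrix is \emph{copositive} if its quadratic form is nonnegative on the nonnegative orthant. It is \emph{SPN} if it is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix.

\begin{proposition}[\cite{Dia} and \cite{Par}]\label{pr:cop}
\leavevmode
\begin{itemize}
\item[(i)] Every copositive matrix of order at most four is SPN.
\item[(ii)] For a quadratic form $g$, the quartic $g(u_1^2,\dots,u_N^2)$ is a sum of squares if and only if the matrix of $g$ is SPN.
\end{itemize}
\end{proposition}

\subsection{The three types of instances}

For $p\in Z$, let $A(p)$ be the set of bound factors that vanish at $p$ and whose variable $x_i$ satisfies $\partial_if(p)\neq0$. Let $F_p$ be the face of $B$ on which all members of $A(p)$ vanish. By first-order optimality,
\begin{equation}\label{eq:local}
f=f|_{F_p}+\sum_{b\in A(p)}b\,u_b,\qquad u_b\text{ affine},\quad u_b(p)>0.
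\end{equation}
An elementary quadratic $h$ is \emph{dominated at $p$} if $(f-\delta h)|_{F_p}\in\T_2$ for some $\delta>0$. This implies $h(p)=0$.

Let $\A$ be the family of affine functions $x_i$, $1-x_i$, $\partial_if$, for $i\in V$. For a point $a\in\R^n$, not necessarily in $B$, define
\[
Z(a):=\{p\in Z:\ \text{every member of $\A$ that vanishes at $p$ also vanishes at $a$}\}.
\]
Let $A^*(a)$ be the set of bound factors that belong to $A(p)$ for all $p\in Z(a)$. Let $D(a)$ be the set of elementary quadratics that are dominated at all $p\in Z(a)$. Finally, define
\[
\Lin(a):=\operatorname{span}\big(D(a)\cup\{bu:\ b\in A^*(a),\ u\text{ affine}\}\big).
\]
If $Z(a)=\emptyset$, then $\Lin(a)$ contains all quadratics. Our two conditions are:
\begin{itemize}
\item[(C1)] $f|_{F_p}\in\T_2$ for every $p\in Z$.
\item[(C2)] $f\in\Lin(a)$ for every $a\in\R^n$.
\end{itemize}

\begin{theorem}\label{th:main}
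For every instance of Problem~\eqref{QP} there is a constant $C>0$ such that the following hold.
\begin{itemize}
\item[(I)] If {\rm(C1)} and {\rm(C2)} hold, then $f\in\T$, and so $\eps_d=0$ for all large $d$.
\item[(II)] If {\rm(C1)} holds and {\rm(C2)} fails, then $e^{-Cd}\le\eps_d\le Ce^{-d/C}$ for all $d\ge2$.
\item[(III)] If {\rm(C1)} fails, then $\eps_d\ge 1/(Cd^4)$ for all $d\ge2$.
\end{itemize}
\end{theorem}

Both conditions are first-order sentences over the reals, so the type of a rational instance is decidable. The theorem follows from Propositions~\ref{pr:upper}, \ref{pr:explower} and~\ref{pr:polylower} below. We first describe the sets $Z(a)$.

\begin{lemma}\label{le:flat}
Suppose that $Z(a)\ne\emptyset$, and let $F(a)$ be the face of $B$ on which all members of $A^*(a)$ vanish.
\begin{itemize}
\item[(i)] We have $f(a)=0$. If $p\in Z(a)$ and $\theta\ge0$ is small, then $p+\theta(a-p)$ is a minimizer at which the same members of $\A$ vanish as at $p$.
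\item[(ii)] If $x_i$ is not fixed on $F(a)$, then $\partial_if(p)=0$ for some $p\in Z(a)$, and hence $\partial_if(a)=0$.
\item[(iii)] If $f|_{F(a)}\in\T_2$, then $f\in\Lin(a)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The members of $\A$ that vanish at $p$ vanish at $p+\theta(a-p)$ for all $\theta$, and the others keep their signs for small $\theta$. For each $i$, either $\partial_if$ or a bound factor of $x_i$ vanishes at $p$. Hence either $\partial_if$ vanishes for all $\theta$, or $a_i=p_i$. It follows that $f(p+\theta(a-p))$ does not depend on $\theta$.

(ii) Otherwise each $A(p)$, $p\in Z(a)$, contains a bound factor of $x_i$. This factor vanishes at $a$, so it is the same for all $p$ and belongs to $A^*(a)$.

(iii) We have $F_p\subseteq F(a)$ for all $p\in Z(a)$. Thus every elementary quadratic that occurs with a positive coefficient in a decomposition of $f|_{F(a)}$ belongs to $D(a)$. Moreover, $f-f|_{F(a)}\in\Lin(a)$ by definition.
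\end{proof}

\begin{observation}\label{ob:outside}
If $a\in B$ and $Z(a)\neq\emptyset$, then Lemma~\ref{le:flat} gives $a\in Z(a)$ and $F(a)=F_a$. Hence, under~(C1), condition~(C2) can fail only at points outside $B$. Moreover, under~(C1), identity~\eqref{eq:local} gives a certificate of degree two on every sufficiently small box in $B$ containing $p$. Indeed, an affine function that is nonnegative on a box is a nonnegative combination of the bound factors of that box.
\end{observation}

\subsection{Construction of certificates}

Throughout this subsection we assume~(C1). The idea of absorbing errors into terms that the objective dominates comes from~\cite{Schw,BSS}. Our task is to find enough such terms without any nondegeneracy assumption. Define
\[
\J:=\{g\in\R[x]:\ \text{for every $p\in Z$ there is $C>0$ with }(Cf\pm g)|_{F_p}\in\T\}.
\]
For $i\in V$ and $p\in Z$, define the following members of $\T$, where $x_{i(b)}$ is the variable of $b$:
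\[
w_i:=x_i(1-x_i)(\partial_if)^2,\qquad s_p:=\prod_{b\in A(p)}(1-b)(\partial_{i(b)}f)^2 .
\]
There are finitely many distinct polynomials $s_p$, and $s_p(p)>0$. For $b\in A(p)$, the product $s_pb$ equals $w_{i(b)}$ times a member of $\T$.

\begin{lemma}\label{le:ideal}
The set $\J$ is an ideal that contains $f,w_1,\dots,w_n$. If $t,t'\in\T$ and $t+t'\in\J$, then $t\in\J$.
\end{lemma}

\begin{proof}
Clearly $\J$ is closed under sums. It is an ideal by Proposition~\ref{pr:psatz}(i) and the identity
\[
(C'+r)(Cf\pm g)+(C'-r)(Cf\mp g)=2(C'Cf\pm rg).
\]
Condition~(C1) gives $f\in\J$. It also gives the last assertion, since $Cf-t=(Cf-t-t')+t'$.

Now fix $i$ and $p$. If $x_i$ is fixed on $F_p$, then $w_i|_{F_p}=0$. Otherwise write $f|_{F_p}=h_1+\dots+h_m$, where each $h_k$ is a positive multiple of an elementary quadratic. For both kinds of elementary quadratics, $x_i(1-x_i)(\partial_ih_k)^2=r_kh_k$ for some polynomial $r_k$. Choose $C$ with $C-r_k\in\T$ for all $k$. Then
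\[
(mCf-w_i)|_{F_p}=m\sum_k(C-r_k)h_k+x_i(1-x_i)\sum_{k<l}(\partial_ih_k-\partial_ih_l)^2\in\T .
\]
Since $w_i\in\T$, we conclude that $w_i\in\J$.
\end{proof}

The next lemma glues the local identities~\eqref{eq:local}, at the cost of a denominator.

\begin{lemma}\label{le:glue}
For every $h\in\J$ there are $\delta>0$ and a polynomial $s$, positive on $B$, such that $s\,(f-\delta h)\in\T$.
\end{lemma}

\begin{proof}
Let $g:=f-\delta(h+\sum_iw_i)$, where $\delta$ is to be chosen. Fix $p\in Z$. By~\eqref{eq:local},
\[
g=g|_{F_p}+\sum_{b\in A(p)}b\,(u_b-\delta u'_b),
\]
where the polynomials $u'_b$ do not depend on $\delta$. By Lemma~\ref{le:ideal}, there are $\delta_p>0$ and a relatively open neighborhood $U_p$ of $p$ in $B$ with the following property: for $0<\delta\le\delta_p$ we have $g|_{F_p}\in\T$, and $s_p$ and all $u_b-\delta u_b'$ are positive on $U_p$. Multiplying by $s_p$ gives
\begin{equation}\label{eq:patch}
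s_pg=t_p+\sum_iv_{p,i}w_i,\qquad t_p\in\T,\qquad s_p>0\ \text{ and }\ v_{p,i}\ge0\ \text{ on }U_p,
\end{equation}
for some polynomials $v_{p,i}$.

Cover $Z$ by finitely many sets $U_p$. Choose $\delta$ below the corresponding $\delta_p$, and so small that $g>0$ on the rest of $B$. On $U_0:=\{x\in B:g(x)>0\}$ we also have an identity of the form~\eqref{eq:patch}, with $s_0=g$, $t_0=g^2$ and $v_{0,i}=0$. We thus have a finite open cover $(U_k)$ of $B$.

Take continuous functions $\chi_k$ on $B$ that are positive on $U_k$ and zero elsewhere. After dividing them by a common positive function, we have $\sum_k\chi_k^2s_k=1$. Also $\sum_k\chi_k^2v_{k,i}\ge0$ on $B$. If polynomials $\varphi_k$ approximate the $\chi_k$ well enough, then on $B$
\[
s:=\sum_k\varphi_k^2s_k>\frac12,\qquad v_i:=\sum_k\varphi_k^2v_{k,i}>-\frac\delta2 .
\]
By Proposition~\ref{pr:psatz}(i), $v_i+\delta s\in\T$. Therefore
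\[
s\,(f-\delta h)=\sum_k\varphi_k^2t_k+\sum_i(v_i+\delta s)w_i\in\T.\qedhere
\]
\end{proof}

Condition~(C2) is what allows us to remove the denominator.

\begin{lemma}\label{le:member}
If {\rm(C2)} holds, then $f$ belongs to the ideal generated by $\T\cap\J$.
\end{lemma}

\begin{proof}
Fix $a\in\R^n$, and let $\pi_a$ be the product of the members of $\A$ that do not vanish at $a$. Let $h\in D(a)\cup A^*(a)$; note that $h\in\T$. We claim that $\pi_a^{2m}h\in\J$ for some $m$.

For $p\in Z(a)$ there is $C>0$ with $t:=(Cf-h)|_{F_p}\in\T$. The polynomial $Cf-h-t$ lies in the ideal generated by $A(p)$. Hence $s_ph+s_pt$ lies in the ideal generated by $f,w_1,\dots,w_n$, and Lemma~\ref{le:ideal} gives $s_ph\in\J$.

Let $r$ be the sum of $f$ and the distinct polynomials $s_p$, $p\in Z(a)$. Then $rh\in\J$. A zero of $r$ in $B$ belongs to $Z\setminus Z(a)$, and so it is a zero of $\pi_a$. By Proposition~\ref{pr:psatz}(ii), $\pi_a^{2m}h+t'h\in\J$ for some $m$ and $t'\in\T$. The claim follows from Lemma~\ref{le:ideal}.

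By~(C2), for each $a$ there is $m$ such that $\pi_a^{2m}f$ lies in the ideal generated by $\T\cap\J$. The finitely many polynomials $\pi_a$ have no common complex zero. Indeed, given $z\in\mathbb C^n$, the same members of $\A$ vanish at $z$ and at $a=\operatorname{Re}z+\theta\operatorname{Im}z$ for all but finitely many real $\theta$, and then $\pi_a(z)\ne0$. By Hilbert's Nullstellensatz the polynomials $\pi_a^{2m}$ generate the unit ideal, and the lemma follows.
\end{proof}

\begin{proposition}\label{pr:upper}
If {\rm(C1)} holds, then $\eps_d\le Ce^{-d/C}$ for some $C>0$ and all $d\ge2$. If {\rm(C2)} holds as well, then $f\in\T$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:glue} with $h=0$, we have $sf\in\T$ for a polynomial $s$ with $0<s\le1$ on $B$. Put $r:=1-s$, and choose $\rho<1$ with $r<\rho$ on $B$. The polynomials $(1+r)sf$, $f+1$ and $\rho^2-r^2$ belong to $\T$, and
\[
f+\rho^{2m}=(1+r)sf\sum_{k=0}^{m-1}r^{2k}+(f+1)r^{2m}+(\rho^2-r^2)\sum_{k=0}^{m-1}\rho^{2(m-1-k)}r^{2k}.
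\]
This is a certificate of degree $O(m)$, which proves the first statement.

If~(C2) holds, then Lemma~\ref{le:member} gives $f=\sum_jg_jh_j$ with polynomials $g_j$ and $h_j\in\T\cap\J$. Apply Lemma~\ref{le:glue} to $h:=\sum_jh_j$. We may multiply $s$ by a positive polynomial that approximates $1/s$ on $B$. Thus, with $\delta$ fixed, we may take $s$ so close to $1$ that $(1-s)g_j+\delta s>0$ on $B$ for all $j$. Then
\[
f=s\,(f-\delta h)+\sum_j\big((1-s)g_j+\delta s\big)h_j\in\T.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

We no longer assume~(C1). A certificate must satisfy certain vanishing conditions along each segment of minimizers. Since it consists of polynomials, these conditions persist along the whole line, including the part outside $B$. The next proof makes this quantitative.

\begin{proposition}\label{pr:explower}
If {\rm(C2)} fails, then $\eps_d\ge e^{-Cd}$ for some $C>0$ and all $d\ge2$.
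\end{proposition}

\begin{proof}
Suppose that there is no such $C$. Then for each $k\ge1$ there are $d=d_k\ge2$ and an identity
\begin{equation}\label{eq:cert}
f+e^{-kd}=\sum_\beta\beta\,\|s_\beta\|^2 .
\end{equation}
Here $\beta$ ranges over the $4^n$ products of distinct bound factors, and $s_\beta$ is a vector of polynomials of degree at most $d$ that depends on $k$.

As $k\to\infty$, call a quantity \emph{moderate} if it is $O(e^{Cd_k})$ for some $C$, and \emph{negligible} if it is $o(e^{-Cd_k})$ for every $C$. A negligible quantity remains so when multiplied by a moderate one or raised to a fixed positive power.

If a polynomial of degree at most $d$ is bounded by $M$ on a fixed box with nonempty interior, then its coefficients are at most $e^{O(d)}M$. Taking inner products with unit vectors extends this to vectors of polynomials. By~\eqref{eq:cert}, the $s_\beta$ are bounded on $[\frac13,\frac23]^n$. Hence the $s_\beta$ and their first two derivatives are moderate, uniformly on bounded sets.

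Fix $a$ with $Z(a)\neq\emptyset$. We prove that $f\in\Lin(a)$, which contradicts the failure of~(C2).

\smallskip\noindent\emph{Step 1: expansion along a segment of minimizers.}
Fix $p\in Z(a)$, and let $p'=p+\theta(a-p)$ with $\theta$ in a fixed small interval $[0,\theta_0]$, as in Lemma~\ref{le:flat}(i). All estimates in this step are uniform in $\theta$. We restrict~\eqref{eq:cert} to $F_p$ and expand in $y=x-p'$. There $f$ equals a quadratic form $Q_p(y)$ that does not depend on $\theta$.

Call $\beta$ \emph{visible} if it has no factor in $A(p)$. Only visible terms survive the restriction. Let $n_p(\beta)$ be the number of factors of $\beta$ that vanish at $p$, and let $\hat\beta$ be the product of the other factors. Then $\hat\beta(p')$ is bounded below by a positive constant.

The constant term of the expansion shows that $s_\beta(p')$ is negligible if $n_p(\beta)=0$. Next, let $b\notin A(p)$ be a bound factor that vanishes at $p$. Up to a negligible error, the coefficient of $b$ in the linear term is the sum of $\hat\beta(p')\|s_\beta(p')\|^2$ over those $\beta$ whose only vanishing factor is $b$. This coefficient is zero. Hence $s_\beta(p')$ is also negligible for visible $\beta$ with $n_p(\beta)=1$. The quadratic term now gives, up to a negligible error,
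\begin{equation}\label{eq:approx}
Q_p(y)=\sum_{n_p(\beta)=0}\beta(p')\,\|Ds_\beta(p')y\|^2+\sum_{\substack{\beta\text{ visible}\\ n_p(\beta)=2}}\hat\beta(p')\,\|s_\beta(p')\|^2\,\frac{\beta}{\hat\beta},
\end{equation}
where $Ds_\beta$ is the Jacobian of $s_\beta$.

Consider the cone of pairs $(P,\nu)$, where $P$ is a positive semidefinite form on the direction space of $F_p$, and $\nu\ge0$ is indexed by the pairs of distinct bound factors $b,b'\notin A(p)$ that vanish at $p$. Put $\Pi(P,\nu):=P+\sum\nu_{bb'}bb'$. All summands are nonnegative on a common orthant, so on this cone $\Pi$ vanishes only at the origin. Hence the pairs with $\|\Pi(P,\nu)-Q_p\|\le1$ form a compact semialgebraic set.

By~\eqref{eq:approx}, the convex set $\Omega_p$ of pairs with $\Pi(P,\nu)=Q_p$ is nonempty. By the \L ojasiewicz inequality~\cite[Corollary 2.6.7]{BCR}, on the compact set above the distance to $\Omega_p$ is at most a constant times a fixed positive power of $\|\Pi(P,\nu)-Q_p\|$. Thus the pair given by~\eqref{eq:approx} is at negligible distance from $\Omega_p$.

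Choose $(P^*,\nu^*)$ in the relative interior of $\Omega_p$, and let $W_p:=\ker P^*$. For every $(P,\nu)\in\Omega_p$, the form $P$ vanishes on $W_p$, and $\nu_{bb'}=0$ unless $bb'$ is dominated at $p$. Therefore the following quantities are negligible at $z=p'$:
\begin{itemize}
\item[(a)] $s_\beta(z)$, if $\beta$ is visible and $n_p(\beta)\le1$;
\item[(b)] $s_\beta(z)$, if $\beta$ is visible, $n_p(\beta)=2$, and $\beta/\hat\beta$ is not dominated at $p$;
\item[(c)] $Ds_\beta(z)y$, if $n_p(\beta)=0$ and $y\in W_p$ is fixed.
\end{itemize}
Each of them is a polynomial in $\theta$ of degree at most $d$ that is negligible on $[0,\theta_0]$. It is therefore negligible at $\theta=1$ too, that is, at $z=a$.

We record two more facts. First, $\Omega_p\neq\emptyset$ gives $f|_{F_p}\in\T_2$, so a product $bb'$ with $b\in A(p)$ is dominated at $p$. Second, let $\ell$ be an affine function with $\ell(a)=0$ whose linear part vanishes on $W_p$. Then $\ell^2$ is dominated at $p$. Indeed, $f$ and all bound factors vanishing at $p$ vanish at $a$, so $a-p\in W_p$. Hence $\ell(p)=0$, and on the affine hull of $F_p$ we have $\delta\ell(x)^2\le P^*(x-p)$ for some $\delta>0$.

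\smallskip\noindent\emph{Step 2: expansion at $a$.}
We show that the second-order Taylor polynomial at $a$ of each term $\beta\|s_\beta\|^2$ is at negligible distance from $\Lin(a)$. If $\beta$ has a factor $b\in A^*(a)$, then this Taylor polynomial is $b$ times an affine function, and so lies in $\Lin(a)$. Otherwise we count the factors of $\beta$ that vanish at $a$. These include all factors that vanish at some $p\in Z(a)$.

\emph{No factor.} By~(a) and~(c), $s_\beta(a)$ is negligible, and so is the restriction of $Ds_\beta(a)$ to $W:=\sum_{p\in Z(a)}W_p$. Let $E$ be the orthogonal projection onto $W^\perp$. Up to a negligible error, the Taylor polynomial is $\beta(a)\|Ds_\beta(a)E(x-a)\|^2$. This lies in $\Lin(a)$ by the second fact.

\emph{One factor $b$.} There is $p\in Z(a)$ with $b\notin A(p)$. By~(a), $s_\beta(a)$ is negligible. So are the value and gradient of $\|s_\beta\|^2$ at $a$, and hence the Taylor polynomial.

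\emph{Two factors $b,b'$.} The Taylor polynomial is a fixed multiple of $\|s_\beta(a)\|^2bb'$. If $bb'\in D(a)$, it lies in $\Lin(a)$. Otherwise $bb'$ is not dominated at some $p\in Z(a)$. Then $\beta$ is visible at $p$ by the first fact, and $s_\beta(a)$ is negligible by~(a) or~(b).

\emph{Three or more factors.} The Taylor polynomial is zero.

Summing over $\beta$, we find that the distance from $f$ to $\Lin(a)$ is negligible. It does not depend on $k$, so it is zero.
\end{proof}

The remaining bound is a quantitative form of the classical obstruction. Nonnegative forms that are not sums of squares are used in a similar way for the lower bounds in~\cite{BGH,ZG}.

\begin{proposition}\label{pr:polylower}
If {\rm(C1)} fails, then $\eps_d\ge1/(Cd^4)$ for some $C>0$ and all $d\ge2$.
\end{proposition}

\begin{proof}
Certificates restrict to faces, so we may assume that $F_p=B$ and $f\notin\T_2$. Then $f$ is a quadratic form in $x-p$. After complementing variables, $p_i=0$ for $i$ in a set $I$, and $0<p_j<1$ for $j\notin I$.

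Substitute $x_i=y_i$ for $i\in I$ and $x_j=p_j+\kappa(y_j-y_{j'})$ for $j\notin I$, where $y_{j'}$ is a new variable and $\kappa>0$ is small. This maps a cube $[0,1]^N$ affinely into $B$, and so preserves certificates and their degrees. It turns $f$ into a quadratic form $g(y)$.

Suppose that the matrix of $g$ equals $P+M$ with $P\succeq0$ and $M\ge0$. This matrix annihilates $v=e_j+e_{j'}$. Hence $v^\top Pv=0$, so $Pv=0$ and $Mv=0$. Thus $M$ is supported on $I\times I$ and $P$ defines a positive semidefinite form in $x-p$. This contradicts $f\notin\T_2$.

By Proposition~\ref{pr:cop}(ii), $\bar g(u):=g(u_1^2,\dots,u_N^2)$ is not a sum of squares. The cone of sums of squares of degree at most four is closed. So $\bar g$ has a distance $\eta>0$ from it, in the supremum norm on the unit ball.

Let $g+\eps\in\T_d$ and $0<\tau\le1$. Put $\eps':=(d/\tau)^4\eps$, and suppose that $\eps'\le1$. Substitute $y_i=\sin^2(\tau u_i/d)$, so that both $y_i$ and $1-y_i$ become squares. We obtain
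\[
g\big((d/\tau)^2y(u)\big)+\eps'=\|\Phi(u)\|^2 ,
\]
where $\Phi$ is a vector of trigonometric sums with frequencies in $[-\tau,\tau]^N$. Below, implied constants depend only on $g$. Since $0\le(d/\tau)^2y_i\le u_i^2$, we have $\|\Phi(u)\|=O(1+\|u\|^2)$ on $\R^N$.

Fix a Schwartz function $\psi$ with $\int\psi(v)e^{\mathrm i\xi^\top v}\,dv=1$ for all $\xi\in[-1,1]^N$. Then $\Phi(u)=\int\Phi(u+v/\tau)\psi(v)\,dv$. For $|\alpha|=3$ and $\|u\|\le1$, integration by parts gives
\[
\|\partial^\alpha\Phi(u)\|\le\tau^3\int\|\Phi(u+v/\tau)\|\,|\partial^\alpha\psi(v)|\,dv=O(\tau).
\]
On the unit ball, $\Phi$ is therefore within $O(\tau)$ of its second-order Taylor polynomial at the origin. Also $(d/\tau)^2y_i=u_i^2+O(\tau^2)$ there. Hence $\eta\le\eps'+O(\tau)$. Fix $\tau$ so that the last term is at most $\eta/2$. Then in all cases $\eps\ge\min\{1,\eta/2\}\,\tau^4d^{-4}$.
\end{proof}

\section{Sufficient conditions based on sparsity}\label{sec:sparse}

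In this section, we apply Theorem~\ref{th:main} to obtain conditions on $G_{V^+}$. We first reduce to its connected components by fixing the other variables at binary values, as is done for convex hulls in~\cite{DK,Kha}.

For $J\subseteq V\setminus V^+$, let $f_J$ be obtained from $f$ by setting the variables in $J$ to one and the other variables outside $V^+$ to zero. Let $\beta_J:=\prod_{i\in J}x_i\prod_{i\notin V^+\cup J}(1-x_i)$. Multilinear interpolation gives
\[
f=\sum_J\beta_Jf_J+\sum_{i\notin V^+}|q_{ii}|\,x_i(1-x_i).
\]
Each $f_J$ is a nonnegative constant plus a sum of quadratics $f_{J,K}$ with minimum zero, one for each component $K$ of $G_{V^+}$. The quadratic part of $f_{J,K}$ is the principal submatrix of $Q$ on $K$. Since $\sum_J\beta_J=1$, we get
\begin{equation}\label{eq:components}
\eps_{d+n}(f)\le\max_J\sum_K\eps_d(f_{J,K}).
\end{equation}

We also need quadratic forms in which only some variables are sign-constrained. Partition the indices into $I$ and $R$, and let $K_I:=\{y:y_I\ge0\}$. Let $\Spn_I$ be the cone of sums of a positive semidefinite form and a nonnegative combination of the products $y_iy_j$, $i,j\in I$. It is closed, because both summands are nonnegative on $K_I$.

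\begin{lemma}\label{le:schur}
Let $g$ be a quadratic form.
\begin{itemize}
\item[(i)] Suppose that $g$ is positive semidefinite on $R$ and on each $R\cup\{i\}$, $i\in I$. Then $g'(y_I):=\min_{y_R}g(y)$ is a quadratic form, and $g-g'$ is positive semidefinite.
\item[(ii)] If $|I|\le4$ and $g\ge0$ on $K_I$, then $g\in\Spn_I$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M$ be the matrix of $g$. In~(i), the columns of $M_{RI}$ lie in the range of $M_{RR}$, and $g'$ is the generalized Schur complement. In~(ii), the assumption of~(i) holds because a form that is nonnegative on a half-space is positive semidefinite. The form $g'$ is copositive, so Proposition~\ref{pr:cop}(i) applies.
\end{proof}

\subsection{Small components and submodular components}

Call a component of $G_{V^+}$ \emph{submodular up to complementation} if replacing some variables $x_i$ by $1-x_i$ makes $q_{ij}\le0$ on all its edges. Every tree has this property.

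\begin{theorem}\label{th:finite}
Suppose that every connected component of $G_{V^+}$ has at most four nodes or is submodular up to complementation. Then the instance is of type~I.
\end{theorem}

\begin{proof}
By~\eqref{eq:components} and Theorem~\ref{th:main}, we may assume that $q_{ij}\le0$ for all $i\neq j$, or that $n\le4$. Fix $a$ with $Z(a)\neq\emptyset$. We show that $f|_{F(a)}\in\T_2$. By Lemma~\ref{le:flat}(iii) and Observation~\ref{ob:outside}, this gives both~(C2) and~(C1).

Partition the variables not fixed on $F(a)$ into $I_0$, $I_1$ and $R$, according to whether $a_i=0$, $a_i=1$ or $a_i\notin\{0,1\}$. By Lemma~\ref{le:flat}, $f|_{F(a)}$ is a quadratic form $g$ in $y=x-a$. Its matrix is the principal submatrix of $Q$ on these variables. Every $p\in Z(a)$ satisfies $p_i<1$ on $I_0\cup R$ and $p_i>0$ on $I_1\cup R$.

\smallskip\noindent\emph{Case 1: $q_{ij}\le0$ for all $i\ne j$.}
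Here $f$ is submodular, so $Z$ is closed under coordinatewise maxima and minima. For each $i\in I_0$, choose $p^i\in Z(a)$ with $\partial_if(p^i)=0$. Let $\bar p\in Z$ be the coordinatewise maximum of these points and one arbitrary point of $Z(a)$. Then $\bar p_i<1$ on $I_0\cup R$.

We claim that $\partial_if(\bar p)=0$ on $I_0\cup R$. This is clear if $\bar p_i>0$. Otherwise $i\in I_0$ and $\bar p_i=p^i_i=0$, and then $0\le\partial_if(\bar p)\le\partial_if(p^i)=0$.

It follows that $Q$ is copositive on $I_0\cup R$. Since $y^\top Qy\ge|y|^\top Q|y|$, it is positive semidefinite there. Symmetrically, $Q$ is positive semidefinite on $I_1\cup R$.

For $\eta>0$, let $P^\eta$ be the symmetric matrix on $I_0\cup I_1\cup R$ that agrees with $Q+\eta\,\mathrm{Id}$ on $I_0\cup R$ and on $I_1\cup R$, and has
\[
P^\eta_{I_0I_1}=Q_{I_0R}(Q_{RR}+\eta\,\mathrm{Id})^{-1}Q_{RI_1}.
\]
Its Schur complement with respect to $R$ is block diagonal with positive semidefinite blocks, so $P^\eta\succeq0$. The inverse of a positive definite matrix with nonpositive off-diagonal entries is nonnegative, so $P^\eta_{I_0I_1}\ge0$. The matrices $P^\eta$ stay bounded as $\eta\to0$. For a limit point $P$ we obtain
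\[
f|_{F(a)}=y^\top Py+2\sum_{i\in I_0,\,j\in I_1}(P_{ij}-q_{ij})\,x_i(1-x_j)\in\T_2 .
\]

\smallskip\noindent\emph{Case 2: $n\le4$.}
After complementing variables, $I_1=\emptyset$; write $I:=I_0$. By Lemma~\ref{le:schur}(ii), it suffices to prove that $g\ge0$ on $K_I$. If $R=\emptyset$, then $a$ is a vertex of $F(a)$ and this is clear. So assume that $|I|\le3$.

For $p\in Z(a)$, let $\Gamma(p):=\{i\in I:\partial_if(p)=0\}$. Since $p$ is a minimizer, $g$ is nonnegative at the points of $K_I$ supported on $\Gamma(p)\cup R$. The sets $\Gamma(p)$ cover $I$ by Lemma~\ref{le:flat}(ii), so Lemma~\ref{le:schur}(i) applies. Let $S$ be the matrix of $g'$. It is copositive on each $\Gamma(p)$, and we must show that it is copositive.

The derivatives of $f$ in the variables of $R$ vanish at $p$. Hence $\partial_if(p)=2(Sp_I)_i$ for $i\in I$. In particular $Sp_I\ge0$, and $p_i=0$ for $i\in I\setminus\Gamma(p)$.

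Suppose that $S$ is not copositive, and let $M\subseteq I$ be minimal such that $S_{MM}$ is not copositive. Then $M$ is contained in no $\Gamma(p)$. Thus $|M|\ge2$, and $p_I\neq0$ for all $p\in Z(a)$.

If $M=I$, then $g'$ attains a negative minimum $\lambda$ over the standard simplex at a relative interior point $v$. Thus $Sv=\lambda\mathbf 1$, and $0\le v^\top Sp_I=\lambda\,\mathbf 1^\top p_I<0$, a contradiction.

Otherwise, say $I=\{1,2,3\}$ and $M=\{1,2\}$, so that $S_{12}<0\le S_{11}$. Choose $p$ with $1\in\Gamma(p)$. Then $2\notin\Gamma(p)$, so $p_2=0$ and $S_{12}p_1+S_{23}p_3>0$. This gives $p_3>0$ and $S_{23}>0$. By symmetry, $S_{13}>0$. But then $(Sp_I)_1=S_{11}p_1+S_{13}p_3>0$, contrary to $1\in\Gamma(p)$.
\end{proof}

\subsection{Small blocks}

A \emph{block} of a graph is a maximal connected subgraph with no cut node of its own. Graphs whose blocks have at most four nodes are a common generalization of trees and of graphs with four nodes. For this class we can still exclude type~III.

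\begin{theorem}\label{th:blocks}
If every block of $G_{V^+}$ has at most four nodes, then the instance is of type~I or~II.
\end{theorem}

The proof rests on the next lemma, where $r_+:=\max\{r,0\}$. When all variables are sign-constrained, the reduction to blocks is due to Shaked-Monderer~\cite{SM}. Unconstrained variables require an additional argument.

\begin{lemma}\label{le:branch}
Let $g(t,y)$ be a quadratic form whose off-diagonal coefficients are supported on a connected graph with blocks of at most four nodes. Suppose that $g(0,y)>0$ for all nonzero $y\in K_I$. Then there are $\kappa,\gamma\in\R$ and a nonnegative combination $m$ of the variables $y_i$, $i\in I$, such that
\[
\min_{y\in K_I}g(t,y)=\kappa t^2+(\gamma t)_+^2\quad\forall t\in\R,
\qquad\text{and}\qquad g-\kappa t^2-(\gamma t+m)^2\in\Spn_I .
\]
\end{lemma}

\begin{proof}
The minimum is attained and is positively homogeneous of degree two in $t$, so it has the stated form.

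First suppose that $|I|\le3$; in this case we do not use the graph. With a new variable $s\ge0$, the form $g-\kappa t^2-\gamma^2t^2+(\gamma t-s)^2$ is nonnegative for $y\in K_I$. By Lemma~\ref{le:schur}(ii), it equals $\tilde g(t,y,s)+2sm$, with $\tilde g\in\Spn_I$ and $m$ as in the statement. Substituting $s=\gamma t+m$ gives the result.

In general, we use induction on the number of nodes and call $t$ the root. We write $g=g_0+\sum_kg_k$, where each $g_k$, $k\ge1$, is a form on a smaller graph with a root $u_k$:
\begin{itemize}
\item If $t$ is a cut node, we split the graph at $t$ into two parts, with $u_1=u_2=t$ and $g_0=0$.
\item Otherwise, $g_0$ is the part of $g$ on the block containing $t$, the $u_k$ are the other nodes of this block, and $g_k$ consists of the remaining terms on the subgraph hanging from $u_k$.
\end{itemize}
Let $\kappa_k,\gamma_k,m_k$ be given by the induction hypothesis. Define $\hat g$ by replacing each $g_k$ as follows. If $u_k$ is sign-constrained, use $(\kappa_k+(\gamma_k)_+^2)u_k^2$. If not, use $\kappa_ku_k^2+(\gamma_ku_k+s_k)^2$, with a new variable $s_k\ge0$.

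For every feasible value of $u_k$, the replacement has the same minimum as $g_k$. Thus $\hat g$ has the same minimum as $g$ for every $t$, and it satisfies the positivity assumption. Moreover, after the substitution $s_k=m_k$ we have $g-\hat g\in\Spn_I$. The form $\hat g$ has at most three sign-constrained variables. Applying the first case to $\hat g$ and substituting $s_k=m_k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blocks}]
By~\eqref{eq:components} and Theorem~\ref{th:main}, it suffices to verify~(C1) when $V=V^+$. Let $p\in Z$, and complement variables so that no coordinate of $p$ equals one. Then $f|_{F_p}$ is a form $g$ in $y=x-p$. It is nonnegative on $K_I$, where $I$ indexes its variables with $p_i=0$.

Join a new root $t$ to one node in each component of the graph of $g$, using edges with coefficient zero. Apply Lemma~\ref{le:branch} to $g+\eta\|y\|^2$ with $\eta>0$. The minimum is identically zero, so $\kappa=\gamma=0$ and $g+\eta\|y\|^2\in\Spn_I$. Letting $\eta\to0$ gives $g\in\Spn_I$, and hence $f|_{F_p}\in\T_2$.
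\end{proof}

\section{Limits of the sufficient conditions}\label{sec:examples}

In this section, we prove the following result.

\begin{theorem}\label{th:sharp}
There are instances of Problem~\eqref{QP}, with a plus loop at every node, of each of the following kinds:
\begin{itemize}
\item[(i)] type~III, with five nodes;
\item[(ii)] type~III, on a graph with exactly one cycle, which has length five;
\item[(iii)] type~II, with six nodes;
\item[(iv)] type~II, on a graph of treewidth two whose blocks have at most four nodes.
\end{itemize}
\end{theorem}

Thus the number four cannot be increased in Theorem~\ref{th:finite} or in Theorem~\ref{th:blocks}. Finite convergence does not extend from trees to graphs with one cycle, nor from small components to small blocks.

The four parts are proved in the four examples below. We allow general boxes, since rescaling a box to $[0,1]^n$ changes neither the graph nor the gaps. With indices modulo five, let
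\[
H(x):=\sum_{i=1}^5\big(x_i^2-2x_ix_{i+1}+6x_ix_{i+2}\big).
\]
This is the copositive Horn form~\cite{HN} plus $4\sum_ix_ix_{i+2}$. Hence $H$ is copositive, and its zeros in the orthant are the five rays spanned by $e_i+e_{i+1}$.

The matrix of $H$ is not SPN. To see this, take the matrix with diagonal entries $1$, entries $\frac35$ in positions $(i,i\pm1)$, and zeros elsewhere. It is nonnegative and positive definite, and its inner product with the matrix of $H$ is $-1$.

We also use a simple fact. If $f\in\T_2$ and $\nabla f(p)=0$ at some $p\in Z$, then each term in a decomposition of $f$ has zero value and zero gradient at $p$. So both factors of every product that occurs must vanish at $p$.

\begin{example}
Let $f=H$ on $[0,1]^5$. The origin is a minimizer with zero gradient, and $H$ is not SPN. Hence~(C1) fails. $\diamond$
\end{example}

\begin{example}
For $x\in[0,1]^5$ and $t\in[-1,1]^5$, let
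\[
f=\sum_{i=1}^5\big((t_i+t_{i+2})^2-4t_ix_i+6x_i^2\big).
\]
The graph is a five-cycle with one pendant node attached to each of its nodes. Let $M$ be the positive definite matrix of $\sum_i(t_i+t_{i+2})^2$. The matrix $4M^{-1}$ has entries $5$, $1$ and $-3$ in positions $(i,i)$, $(i,i\pm1)$ and $(i,i\pm2)$, respectively. Therefore
\[
f=(t-2M^{-1}x)^\top M(t-2M^{-1}x)+H(x),
\]
and the origin is a minimizer with zero gradient. If $f\in\T_2$, then $f$ is a positive semidefinite form plus a nonnegative combination of the products $x_ix_j$. Substituting $t=2M^{-1}x$ would show that $H$ is SPN. Hence~(C1) fails. $\diamond$
\end{example}

\begin{example}
For $x\in[0,1]^5$ and $t\in[0,1]$, let
\[
f=H(x)+\ell(x,t)^2,\qquad \ell(x,t):=2\sum_{i=1}^5x_i-1-t .
\]
The minimizers form five disjoint segments, given by $x=\frac{1+t}4(e_i+e_{i+1})$ with $t\in[0,1]$. Along the $i$th segment, the derivatives in the three vanishing $x$-variables are positive, and $f|_{F_p}$ is the restriction of $(x_i-x_{i+1})^2+\ell^2$. Thus~(C1) holds.

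The lines containing the five segments meet at the infeasible point $a$ with $x=0$ and $t=-1$. Since $\nabla f(a)=0$, the set $Z(a)$ contains the relative interiors of all five segments. Hence $A^*(a)=\emptyset$, and every member of $D(a)$ vanishes on all five segments.

The vectors $e_i+e_{i+1}$ are linearly independent, so the affine hull of the segments is the hyperplane $\ell=0$. The only products of two bound factors that vanish on all five segments are the $x_ix_{i+2}$. Therefore
\[
\Lin(a)\subseteq\operatorname{span}\big(\{\ell^2\}\cup\{x_ix_{i+2}:1\le i\le5\}\big).
\]
The coefficients of $t^2$ and $x_1^2$ show that $f$ is not in this span. Hence~(C2) fails, and $\eps_d=e^{-\Theta(d)}$. $\diamond$
\end{example}

\begin{example}
Let $M:=10^4$. For $1\le\alpha<\beta\le M$ and a variable $t\in[1,M]$, define a gadget
\[
g_{\alpha,\beta}(t):=(t-x-y)^2+y^2+(w-x-My)^2+Lxy ,
\]
with private variables $x\in[0,\beta]$, $y\in[0,M]$ and $w\in[\alpha,M^2]$.

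We choose the constant $L$ so large that, for every $t$, all minimizers of the gadget satisfy $xy=0$. This is possible for the following reason. At a minimizer with $x,y>0$, the first-order conditions give $x,y=O(1/L)$, uniformly in $t$. For large $L$, both variables then lie strictly between their bounds, while the Hessian in $(x,y)$ is indefinite.

If $x=0$, the gadget is at least $t^2/2$. If $y=0$, it is at least $(t-\beta)_+^2$ and at least $(\alpha-t)_+^2/2$. Hence
\begin{equation}\label{eq:gadget}
g_{\alpha,\beta}(t)\ge0\ \text{ always},\qquad g_{\alpha,\beta}(t)\ge t^2/2\ \text{ if }t\le\alpha/2\text{ or }t\ge4\beta .
\end{equation}
We say that the gadget is \emph{on} if $(x,y,w)=(t,0,t)$, where its value is $0$. It is \emph{off} if $(x,y,w)=(0,t/2,Mt/2)$, where its value is $t^2/2$.

Now let $t,u\in[1,M]$ and $v\in[0,1]$, and define
\[
f=t^2-4tu-2u^2+v(v+2t-u)+6\big(g_{1,200}(t)+g_{160,M}(t)+g_{1,5}(u)+g_{6400,M}(u)\big).
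\]
The graph has fifteen nodes, all with plus loops. Its blocks are the triangle $\{t,u,v\}$ and four copies of $K_4$ minus an edge, so it has treewidth two.

We first check that $f\ge0$. We have $v(v+2t-u)\ge-\frac14(u-2t)_+^2$. By~\eqref{eq:gadget}, at least one gadget at $u$ has value at least $u^2/2$, and both do if $20\le u\le3200$. If $t\notin(80,800)$, one gadget at $t$ has value at least $t^2/2$. Therefore
\[
f+\tfrac14(u-2t)_+^2\ \ge\
\begin{cases}
(2t-u)^2&\text{if }t\notin(80,800),\\
(t-2u)^2&\text{if }20\le u\le3200,\\
t^2-4tu+u^2&\text{always.}
\end{cases}
\]
The first two cases give $f\ge0$. If neither applies, then $u<t/4$ or $u>4t$. If $u<t/4$, then $f\ge t^2-4tu+u^2>0$. If $u>4t$, then $f\ge\frac34(u-2t)^2-3t^2>0$.

The following three points, all with $v=0$, are zeros of $f$:
\[
\begin{array}{c|cc|cccc|c}
 & t & u & g_{1,200} & g_{160,M} & g_{1,5} & g_{6400,M} & \partial_vf\\ \hline
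p^1 & 2 & 4 & \text{on} & \text{off} & \text{on} & \text{off} & 0\\
p^2 & 180 & 90 & \text{on} & \text{on} & \text{off} & \text{off} & 270\\
p^3 & 4000 & 8000 & \text{off} & \text{on} & \text{off} & \text{on} & 0
\end{array}
\]
The bound factors that vanish at such a point are $v$, the variable $y$ of each gadget that is on, and the variable $x$ of each gadget that is off. All of them vanish at the infeasible point $a=0$, and so does $\nabla f$. Hence $p^1,p^2,p^3\in Z(0)$.

Every gadget changes state between $p^1$ and $p^3$, so $v$ is the only bound factor that vanishes at both points. Since $v\notin A(p^1)$, we get $A^*(0)=\emptyset$.

Suppose that some $h\in D(0)$ has $\partial_vh(p^2)\ne0$. Since $h(p^2)=0$, we must have $h=vb$ for a bound factor $b\ne v$. Then $b(p)>0$ for some $p\in\{p^1,p^3\}$. At this point $\partial_vf=0$. Increasing $v$ slightly thus stays in $F_p$ and makes $f-\delta h$ negative, for any given $\delta>0$. This contradicts the domination of $h$ at $p$.

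Hence $\partial_vh(p^2)=0$ for all $h\in\Lin(0)$, whereas $\partial_vf(p^2)=270$. So~(C2) fails. By Proposition~\ref{pr:explower} and Theorem~\ref{th:blocks}, the instance is of type~II. $\diamond$
\end{example}

This completes the proof of Theorem~\ref{th:sharp}. We do not know whether type~II can occur with five variables, or on a graph in which every block is an edge or a triangle.

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{AB} K.~M. Anstreicher and S.~Burer. Computable representations for convex hulls of low-dimensional quadratic forms. \emph{Mathematical Programming}, 124:33--43, 2010.

\bibitem{BR} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM Journal on Optimization}, 33, 2023.

\bibitem{Ben} O.~Benoist. On the bad points of positive semidefinite polynomials. \emph{Mathematische Zeitschrift}, 300, 2022.

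\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BNW} S.~Burer, K.~Natarajan, and R.~Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. \emph{arXiv:2504.03996}, revised 2026.

\bibitem{BSS} S.~Burgdorf, C.~Scheiderer, and M.~Schweighofer. Pure states, nonnegative polynomials and sums of squares. \emph{Commentarii Mathematici Helvetici}, 87:113--140, 2012.

\bibitem{DK} S.~S. Dey and A.~Khajavirad. A second-order cone representable class of nonconvex quadratic programs. \emph{Mathematical Programming}, 2026. arXiv:2508.18435.

\bibitem{Dia} P.~H. Diananda. On non-negative forms in real variables some or all of which are non-negative. \emph{Proceedings of the Cambridge Philosophical Society}, 58:17--25, 1962.

\bibitem{HN} M.~Hall and M.~Newman. Copositive and completely positive quadratic forms. \emph{Proceedings of the Cambridge Philosophical Society}, 59:329--339, 1963.

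\bibitem{Kha} A.~Khajavirad. Tight semidefinite programming relaxations for sparse box-constrained quadratic programs. \emph{arXiv:2601.18545}, 2026.

\bibitem{LS} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optimization Letters}, 17:515--530, 2023.

\bibitem{LV} M.~Laurent and L.~F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. \emph{SIAM Journal on Optimization}, 32:491--518, 2022.

\bibitem{Mar} M.~Marshall. Representations of non-negative polynomials having finitely many zeros. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 15:599--609, 2006.

\bibitem{Nie} J.~Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. \emph{Mathematical Programming}, 146:97--121, 2014.

\bibitem{Par} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology, 2000.

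\bibitem{Sche00} C.~Scheiderer. Sums of squares of regular functions on real algebraic varieties. \emph{Transactions of the American Mathematical Society}, 352:1039--1069, 2000.

\bibitem{Sche06} C.~Scheiderer. Sums of squares on real algebraic surfaces. \emph{Manuscripta Mathematica}, 119:395--410, 2006.

\bibitem{Schm} K.~Schm\"udgen. The $K$-moment problem for compact semi-algebraic sets. \emph{Mathematische Annalen}, 289:203--206, 1991.

\bibitem{Schw} M.~Schweighofer. Certificates for nonnegativity of polynomials with zeros on compact semialgebraic sets. \emph{Manuscripta Mathematica}, 117:407--428, 2005.

\bibitem{SV} M.~Schweighofer and L.~F. Vargas. Sum-of-squares certificates for copositivity via test states. \emph{SIAM Journal on Applied Algebra and Geometry}, 8, 2024.

\bibitem{SM} N.~Shaked-Monderer. SPN graphs: when copositive $=$ SPN. \emph{Linear Algebra and its Applications}, 509:82--113, 2016.

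\bibitem{BGH} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. \emph{arXiv:2610.24638}, 2026.

\bibitem{ZW} J.~Zhang and G.~Wang. On the $\Omega(n)$ SDP relaxation gap for submodular box-constrained quadratic programming. \emph{arXiv:2609.03617}, 2026.

\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. \emph{arXiv:2610.26976}, 2026.

\end{thebibliography}
\end{footnotesize}

\end{document}
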